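# A Golden-Ratio Threshold for the Wolfe Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wolfe trust-region method of Gertz has no ratio test. It searches along the trust-region step and takes $\nu\ge1$ times the distance moved as its next radius. We determine how accurate this search must be on convex problems with bounded level sets, when Hessians and subproblem solutions are exact. Let $\omega$ be the constant in Wolfe's curvature condition. Suppose that $\omega^2<\nu(1-\omega)$, which for $\nu=1$ means $\omega<(\sqrt5-1)/2$. Then, in any norm and for every choice of Wolfe steps, the method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations if the Hessian is Lipschitz, $O(\varepsilon^{-1/3})$ if the third derivative is Lipschitz, and $O(\log(1/\varepsilon))$ if the objective is quasi-self-concordant. The underlying bound involves no condition number. For every other $\omega$, that bound fails on quadratics in two variables. If $\omega^2>\nu(1-\omega)$ and the infinity norm is used, some choice of Wolfe steps takes exponentially many iterations in the dimension, and a power of the condition number, on a diagonal quadratic. A search that takes the unit step whenever it is acceptable has the fast rates for every $\omega$.

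**Key words.** Convex Optimization, Trust-Region Methods, Wolfe Conditions, Worst-Case Complexity.

## 1. Introduction

The usual reason to pay for second derivatives when minimizing a function $f$ is that a quadratic model can make an algorithm insensitive to ill-conditioning. A trust-region method realizes this benefit only if its radius is large enough. With a very small radius, it behaves like steepest descent however good the model is. Classical methods avoid this difficulty by comparing the actual and predicted reductions and enlarging the radius when they agree.

Gertz [7, 8] proposed a method that makes no such comparison. It performs a Wolfe line search along the trust-region step, and the length of the accepted step determines the next radius. He observed that a loose search can leave the radius too small, and he therefore added a bias toward larger radii. The theory in [8] concerns convergence of the gradients to zero and holds for every admissible pair of Wolfe constants. Thus it does not separate loose searches from accurate ones.

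In this paper we ask how accurate the search must be if the step length alone is to control the radius. For convex functions and exactly solved subproblems, the question has a sharp answer. Let $\omega$ be the constant in the curvature condition, and let the next radius be $\nu$ times the length of the step. The dividing line is

$$\omega^2=\nu(1-\omega).$$

Below this line, every run with exact Hessians has the global rates known for regularized Newton methods (Theorem 1). On or above it, our bound fails on quadratics in two variables (Theorem 2). Strictly above it, in the infinity norm, there are runs on diagonal quadratics whose length is exponential in the dimension (Theorem 3).

The slow runs use badly chosen Wolfe steps. We show that a search that prefers the unit step excludes them. We also find the threshold that applies under a further condition on the search introduced in [8].

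## 2. Trust-Region Methods for Convex Functions

Let $f:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable, with gradient $g(x)$ and minimum value $f^*$. Let $\|\cdot\|$ be any norm and $\|\cdot\|_*$ its dual. At an iterate $x_k$, with $g_k=g(x_k)$ and a symmetric positive semidefinite matrix $B_k$, the subproblem is

$$\text{minimize }\ \mathcal Q_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to }\ \|s\|\le\delta_k. \tag{1}$$

See [2] for background. We write $F_k=f(x_k)-f^*$ and assume that every iterate is within distance $D$ of a minimizer. For a descent method, such a $D$ exists if the initial level set is bounded.

Nesterov and Polyak [13] showed that cubic regularization attains $F_k\le\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations when the Hessian is Lipschitz. Newton's method with gradient regularization also attains $O(\varepsilon^{-1/3})$ when the third derivative is Lipschitz [5]. It converges linearly on the quasi-self-concordant functions introduced by Bach [1]; see [3]. Accelerated methods can be faster [4], and we do not claim to match them.

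Among trust-region methods, Jiang et al. [9] obtain $O(\varepsilon^{-1/2})$ with a regularized model and a radius tied to the gradient. The closest result to our upper bound is due to Sirotenko [16]. He proves, in a Euclidean norm, that the classical method attains $O(\varepsilon^{-1/(1+q)})$ when the Hessian is Hölder continuous with exponent $q$. Results for general norms are known for methods with a prescribed radius [10] or prescribed contraction coefficients [6]. Rieussec and Bastin [14] analyze a large class of radius updates, for which they require a lower bound on the radius.

In these trust-region methods, either a ratio test or an explicit formula keeps the radius from becoming too small. The Wolfe method has neither, and its radius can shrink even when the model is exact. We know of no earlier bound for it that is independent of the conditioning of the problem.

We treat several smoothness classes together by specifying a radius within which the model is reliable. Related descriptions are the Hessian stability of [10] and the gradient-normalized smoothness of [15]. We assume that there is a nondecreasing function $r:(0,F_0]\to(0,D]$ such that

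$$|w^T(\nabla^2f(x_k+v)-B_k)w|\le\frac{\|v\|}{r(t)}\,w^TB_kw+\frac{t}{D\,r(t)}\,\|w\|^2 \tag{2}$$

for all $k$, $t$ and $w$, and all $\|v\|\le r(t)$. The algorithm knows neither $r$ nor $D$.

**Lemma 1.** *Condition (2) holds in each of the following cases. Terms with a zero denominator are omitted from the minima.*

(i) *For some $q\in(0,1]$, we have $|w^T(\nabla^2f(x)-\nabla^2f(y))w|\le M\|x-y\|^q\|w\|^2$ and $|w^T(B_k-\nabla^2f(x_k))w|\le\Xi\|w\|^2$. Here*

$$r(t)=\min\{D,\ t/(2\Xi D),\ (t/(2MD))^{1/(1+q)}\}.$$

(ii) *$B_k=\nabla^2f(x_k)$ and $|(\nabla^3f(x)-\nabla^3f(y))[u,w,w]|\le M\|x-y\|\|u\|\|w\|^2$. Here $r(t)=\min\{D,(t/(MD))^{1/3}\}$.*

(iii) *$B_k=\nabla^2f(x_k)$ and $f$ is quasi-self-concordant, that is, $|\nabla^3f(x)[u,w,w]|\le M\|u\|\,w^T\nabla^2f(x)w$. Here $r(t)=\min\{D,1/(2M)\}$.*

*Proof.* Write $r=r(t)$. In case (i), the left side of (2) is at most $(\Xi+Mr^q)\|w\|^2\le t\|w\|^2/(Dr)$.

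For the other cases, let $\|u\|=1$ and $\psi(\xi)=w^T\nabla^2f(x_k+\xi u)w$. In case (ii) we use an observation of Nesterov [12]. Since $\psi(\pm r)\ge0$, Taylor's theorem gives $r|\psi'(0)|\le\psi(0)+\frac12Mr^2\|w\|^2$. Hence

$$|\psi(\xi)-\psi(0)|\le(\xi/r)\psi(0)+Mr^2\|w\|^2\qquad(0\le\xi\le r),$$

and $Mr^2\le t/(Dr)$. In case (iii), $|\psi'|\le M\psi$. Thus, for $0\le\xi\le r$, we have $|\psi(\xi)-\psi(0)|\le(e^{M\xi}-1)\psi(0)\le(\xi/r)\psi(0)$. □

## 3. The Wolfe Trust-Region Algorithm

Let $0<\eta_1<\frac12$ and $\eta_1<\omega<1$. A *Wolfe step* along $s_k$ is an $\alpha>0$ for which

$$f(x_k+\alpha s_k)\le f(x_k)+\eta_1\alpha g_k^Ts_k\quad\text{and}\quad|g(x_k+\alpha s_k)^Ts_k|\le-\omega g_k^Ts_k. \tag{3}$$

**Algorithm 3.1.** *Wolfe Trust-Region Algorithm*

> Let $x_0$, $\delta_0>0$ and $1\le\nu\le\bar\nu$ be given.
> **for** $k=0,1,\dots$, while $g_k\ne0$
> &emsp;Compute a global solution $s_k$ of (1).
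> &emsp;Choose a Wolfe step $\alpha_k$.
> &emsp;$x_{k+1}\leftarrow x_k+\alpha_ks_k$
> &emsp;Choose $\delta_{k+1}\in[\nu\alpha_k\|s_k\|,\ \bar\nu\alpha_k\delta_k]$.
> **end**

We call $\delta_{k+1}=\nu\alpha_k\|s_k\|$ the *pure update*. With $\nu=1$, it is the rule used in the experiments of [8] for Algorithm 5.1 of that paper. For $\nu=1$ and a suitable $\bar\nu$, the wider interval also contains the update of Gertz's biased Algorithm 5.2. A constant scaling matrix can be absorbed into the norm.

Conditions (3) leave considerable freedom to the search. To prove convergence of his biased algorithm, Gertz [8, (17)] requires in addition that

$$f(x_k+\alpha_ks_k)-\eta_1\alpha_kg_k^Ts_k\le f(x_k+s_k)-\eta_1g_k^Ts_k. \tag{4}$$

We distinguish three kinds of search and assign an effective tolerance $\bar\omega$ to each.

| Search | Admissible steps | $\bar\omega$ |
|---|---|---|
| W | Any Wolfe step | $\omega$ |
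| G | Any Wolfe step satisfying (4) | $\min(\omega,2\eta_1)$ |
| U | The unit step if it is a Wolfe step, and otherwise any Wolfe step | $0$ |

The threshold condition is

$$\bar\omega^2<\nu(1-\bar\omega). \tag{5}$$

An informal argument suggests this condition. Suppose that most of the predicted reduction comes from directions of high curvature, along which the Newton step fits inside the trust region. A step $\alpha<1$ multiplies the reduction available in those directions by $(1-\alpha)^2$, and it multiplies the radius by $\nu\alpha$. The reduction available in nearly flat directions is proportional to the radius. If $(1-\alpha)^2>\nu\alpha$, the flat directions lose influence on the search, although they are the ones that call for a larger radius. The shortest admissible step in this situation is about $1-\bar\omega$.

The proof must also handle large steps, which can undo earlier progress in the directions of high curvature, and interior steps, after which the radius can drop by an arbitrary factor.

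In Sections 4–6, $A\lesssim B$ means that $A\le CB$ for a constant $C$ that depends only on $\eta_1$, $\omega$, $\nu$, $\bar\nu$ and the kind of search. We write $\log^+t=\max(0,\log t)$.

## 4. Estimates for a Single Iteration

Define

$$\ell_k=\|s_k\|,\qquad a_k=-g_k^Ts_k,\qquad h_k=s_k^TB_ks_k,\qquad\sigma_k=\|g_k+B_ks_k\|_*,$$

and let $\gamma_k=F_k/D$ and $r_k=r(F_k)$. The optimality conditions for (1) give

$$a_k=h_k+\sigma_k\delta_k>0,\qquad\text{with }\sigma_k=0\text{ if }\ell_k<\delta_k. \tag{6}$$

The reduction available within distance $\rho$ of a point $x$ is

$$\mu(x,\rho)=f(x)-\min_{\|v\|\le\rho}f(x+v).$$

It is nondecreasing in $\rho$. By convexity, $\mu(x,\rho)/\rho$ is nonincreasing, and therefore

$$\mu(x_k,\rho)\ge\gamma_k\rho\qquad(0\le\rho\le D). \tag{7}$$

**Lemma 2.** *Let $0<\tau<1$, $\|v\|\le\tau r_k$ and $0\le\rho\le\tau r_k$. Then*

$$\begin{aligned}|(g(x_k+v)-g_k-B_kv)^Tv|&\le\tau(v^TB_kv+\gamma_k\|v\|),\\ |f(x_k+v)-f(x_k)-\mathcal Q_k(v)|&\le\tfrac12\tau(v^TB_kv+\gamma_k\|v\|),\end{aligned} \tag{8}$$

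*and*

$$\mu(x_k,\rho)\le(\sigma_k+\tfrac12\tau\gamma_k)\rho+\frac{h_k}{2(1-\tau)}. \tag{9}$$

*Proof.* Integrating (2) along $v$, with $t=F_k$ and $w=v$, gives (8). Since $-g_k^Tv\le\sigma_k\|v\|+s_k^TB_kv$, it follows that

$$f(x_k)-f(x_k+v)\le(\sigma_k+\tfrac12\tau\gamma_k)\|v\|+s_k^TB_kv-\tfrac12(1-\tau)v^TB_kv.$$

The last two terms sum to at most $h_k/(2(1-\tau))$. □

**Lemma 3.** *The following bounds hold at every iteration.*

(a) *$a_k\ge\frac38\gamma_k\min(\delta_k,r_k)$. If $\ell_k<\delta_k$, then $a_k\ge\frac38\gamma_kr_k$.*

(b) *If $\ell_k\le r_k/2$, then $a_k\ge\frac34\mu(x_k,\ell_k)$.*

(c) *$\alpha_k\ge\frac15(1-\omega)\min(1,r_k/\ell_k)^2$.*

*Proof.* By (7) and (9) with $\tau=\frac12$,

$$\tfrac34\gamma_k\rho\le\tfrac34\mu(x_k,\rho)\le\sigma_k\rho+h_k\qquad(\rho\le r_k/2).$$

Parts (a) and (b) follow from (6) on taking $\rho=\min(\delta_k,r_k/2)$, $\rho=r_k/2$ and $\rho=\ell_k$.

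Part (c) is clear if $\alpha_k\ell_k>r_k$. Otherwise, (2) and (3) give

$$(1-\omega)a_k\le(g_{k+1}-g_k)^Ts_k\le\alpha_k(2h_k+\gamma_k\ell_k^2/r_k).$$

Here $h_k\le a_k$, and part (a) gives $\gamma_k\ell_k^2/r_k\le\frac83a_k\max(1,\ell_k/r_k)^2$. □

## 5. A Potential for Short Steps

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$. For an exponent $p\in(1,2]$, to be chosen close to one, define

$$V(x,\delta)=\sup_{\rho\ge\delta}\frac{\mu(x,\rho)}{(\rho+\varphi\delta)^p}. \tag{10}$$

This function is nonincreasing in $\delta$. Since $\mu(x,\rho)/\rho$ is nonincreasing and $\varphi^4<7$,

$$\tfrac17\mu(x,\delta)\delta^{-p}\le V(x,\delta)\le\mu(x,\delta)\delta^{-p}. \tag{11}$$

Let $N=\varphi/(p-1)$. The function $\rho/(\rho+\varphi\delta)^p$ decreases for $\rho\ge N\delta$. Hence the supremum in (10) may be restricted to $\delta\le\rho\le N\delta$.

We will show that $V$ decreases by a fixed factor at every short step for which the trust-region constraint is active. By (7) and (11), a long sequence of such steps must then reduce $F_k$ or enlarge the radius.

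The argument rests on an inequality in three real variables. For $\sigma,h\ge0$ and $\alpha>0$, put

$$\begin{aligned}a&=\sigma+h,&\Delta&=\alpha a-\tfrac12\alpha^2h,\\ \beta&=\frac{(1-\alpha)^2}{\nu\alpha},\qquad&c&=\max(\alpha,1-\nu\alpha)+\varphi(1-\nu\alpha).\end{aligned}$$

**Lemma 4.** *Assume (5), and suppose that*

$$1\le\sigma+\tfrac12h\le\varphi^2,\qquad\alpha h\ge(1-\omega)a,\qquad\Delta\ge\eta_1\alpha a, \tag{12}$$

*and that*

$$\alpha\ge1\quad\text{or}\quad\alpha h\ge(1-\bar\omega)a. \tag{13}$$

*Then either $\Delta>c$, or both $\sigma<1$ and $\sigma+\frac12\beta h<\varphi^2$.*

*Proof.* The roots of $(1-\alpha)^2=\nu\alpha$ are $\lambda$ and $1/\lambda$, where $0<\lambda\le\varphi^{-2}$ because $\nu\ge1$. Condition (5) says that $1-\bar\omega>\lambda$. Thus the hypotheses imply $h>0$, $\Delta>0$ and $\alpha>\lambda$.

If $\alpha\ge\varphi^2$, then $c\le\varphi-\alpha/\varphi\le0<\Delta$. We may therefore assume that $\lambda<\alpha<\varphi^2$, and hence that $\beta<1$. If $\sigma<1$, the second alternative follows from (12).

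Suppose that $\sigma\ge1$, so that $h\le2\varphi$. We first check that $(1+\nu)\alpha\ge1$. This is clear if $\alpha\ge1$. If $\alpha<1$, then (13) gives

$$z:=\alpha/\lambda\ge1+1/h\ge\varphi^2/2, \tag{14}$$

and the claim follows because $(1+\nu)\lambda=1-\lambda+\lambda^2\ge2\varphi^{-2}$. Consequently $c=\alpha+\varphi(1-\nu\alpha)$, and

$$\Delta-c\ge\tfrac12\alpha(2-\alpha)h+\varphi(\nu\alpha-1). \tag{15}$$

If $1\le\alpha\le2$, both terms on the right are nonnegative and at least one is positive. If $2<\alpha<\varphi^2$, the right side is at least $\varphi(3\alpha-\alpha^2-1)>0$.

Finally, let $\alpha<1$. By (14), $h(z-1)\ge1$. Hence (15) yields

$$2(z-1)(\Delta-c)\ge\lambda z(2-\lambda z)+2\varphi\big((1-\lambda)^2z-1\big)(z-1).$$

The right side is a quadratic in $z$ with constant term $2\varphi$ and discriminant

$$4\varphi\lambda\left[\varphi\lambda(2-\lambda)^2+\varphi^2\lambda-2-2(1-\lambda)^2\right].$$

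The bracket is increasing on $(0,\varphi^{-2}]$ and equals $-\varphi^{-4}$ at the right endpoint. The quadratic is therefore positive, and $\Delta>c$. □

**Lemma 5.** *Assume (5). There are constants $p\in(1,2]$, $\theta\in(0,1)$ and $\tau_0\in(0,\frac12]$, depending only on $\eta_1$, $\omega$, $\nu$ and the kind of search, such that*

$$V(x_{k+1},\delta_{k+1})\le\theta V(x_k,\delta_k)$$

*whenever $\ell_k=\delta_k$ and $\max(1,\alpha_k)\ell_k\le\tau_0r_k$.*

*Proof.* We will choose $p$ close to one and $\tau\in(0,\frac12]$ small, and set $\tau_0=\tau/(1+N\nu)$. Constants in $O(\cdot)$ terms do not depend on $p$, $\tau$ or the problem.

Drop the index $k$ and write $x_+=x_{k+1}$. Rescale the norm and the objective, together with $B$, $D$ and $r$, so that $\delta=1$ and $V(x,1)=1$. Lemma 2 then applies up to distance $(1+N\nu)\max(1,\alpha)$. Since $\delta_{k+1}\ge\nu\alpha$, it suffices to prove that

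$$\mu(x_+,\rho)\le\theta T^p,\qquad\text{where }T=\rho+\varphi\nu\alpha,$$

for all $\rho\in[\nu\alpha,N\nu\alpha]$.

Let $\Delta_f=f(x)-f(x_+)$. The triangle inequality and the normalization give

$$\mu(x_+,\rho)\le\mu(x,\rho+\alpha)-\Delta_f\le(T+c)^p-\Delta_f, \tag{16}$$

because $\max(\rho+\alpha,1)+\varphi\le T+c$.

If $\alpha\ge3$, then $c\le(1-\frac23\varphi)\nu\alpha\le-\nu\alpha/13$. In this case (16) gives

$$\mu(x_+,\rho)\le\Big(1-\frac1{13(N+\varphi)}\Big)T^p.$$

We assume from now on that $\alpha<3$, and we show that the hypotheses of Lemma 4 hold approximately. By (7), (10) and (11), we have $1\le\mu(x,1)\le\varphi^{2p}$ and $\gamma\le7$. By (8),

$$\mu(x,1)\ge f(x)-f(x+s)\ge\sigma+\tfrac12h-\tfrac12\tau(h+\gamma).$$

Thus $\sigma$ and $h$ are bounded by absolute constants. Together with (9), this gives

$$1-O(\tau)\le\sigma+\tfrac12h\le\varphi^{2p}+O(\tau).$$

Also, by (8),

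$$g(x+\xi s)^Ts=-a+\xi h+O(\tau)\qquad(0\le\xi\le\max(1,\alpha)). \tag{17}$$

Hence $\Delta_f=\Delta+O(\tau)$, and (3) gives the last two inequalities of (12) up to $O(\tau)$. For search W, it also gives (13) up to $O(\tau)$.

For search G, suppose that $\alpha<1$. Condition (4) says that the mean of (17) over $[\alpha,1]$ is at least $-\eta_1a$. Therefore $(1+\alpha)h\ge2(1-\eta_1)a-O(\tau)$. Since $h\le a$, we obtain $\alpha h\ge(1-2\eta_1)a-O(\tau)$. Again (13) holds up to $O(\tau)$.

For search U and small $\tau$, equation (17) gives

$$f(x)-f(x+s)\ge\tfrac12a-O(\tau)\ge\eta_1a\quad\text{and}\quad g(x+s)^Ts\le O(\tau)\le\omega a.$$

The unit step can therefore be refused only if $g(x+s)^Ts<-\omega a$. By convexity, every Wolfe step then exceeds one. Thus $\alpha\ge1$ in either event.

The triples $(\sigma,h,\alpha)$ with $\alpha\le3$ that satisfy (12) and (13) exactly form a compact set, on which $\alpha\ge1-\omega$. By Lemma 4, the continuous function

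$$G=\max\{\Delta-c,\ \min(1-\sigma,\ \varphi^2-\sigma-\tfrac12\beta h)\}$$

is positive on this set. Hence there are a $\zeta\in(0,1)$ and a neighborhood of the set on which $G\ge2\zeta$ and $\alpha\ge(1-\omega)/2$. By compactness, every triple satisfying the approximate inequalities lies in that neighborhood once $p-1$ and $\tau$ are small enough. In particular, $T\ge\varphi^2\alpha\ge1-\omega$. Two cases remain.

Suppose first that $\Delta-c\ge2\zeta$. We have $(T+c)^p-T^p=pc\,\xi^{p-1}$ for some $\xi$ between $1-\omega$ and $3\nu(N+\varphi)+5$. Since $N=\varphi/(p-1)$, the factor $p\xi^{p-1}$ tends to one uniformly as $p\to1$. Moreover, $c$ is bounded. Thus, for small $p-1$ and $\tau$, inequality (16) gives

$$\mu(x_+,\rho)\le T^p-\zeta\le\Big(1-\frac{\zeta}{(3\nu(N+\varphi))^p}\Big)T^p.$$

Suppose instead that $\sigma\le1-2\zeta$ and $\sigma+\frac12\beta h\le\varphi^2-2\zeta$. We apply (9) to the middle term of (16) and use $\rho\ge(1-\omega)/2$ to obtain

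$$\begin{aligned}\mu(x_+,\rho)&\le\sigma\rho+\tfrac12(1-\alpha)^2h+O(\tau\rho)\\&=\sigma(\rho-\nu\alpha)+\nu\alpha(\sigma+\tfrac12\beta h)+O(\tau\rho)\\&\le T-2\zeta\rho+O(\tau\rho).\end{aligned}$$

Since $T\le3\rho$, the last expression is at most $(1-\zeta/3)T$ for small $\tau$. Therefore

$$\mu(x_+,\rho)\le(1-\zeta/3)(1-\omega)^{1-p}\,T^p,$$

and the coefficient is less than one when $p$ is close to one.

We fix $p$ and $\tau$ to meet these requirements and let $\theta$ be the largest of the three coefficients. □

## 6. Complexity below the Threshold

Assume (5), and fix $p$, $\theta$ and $\tau_0$ as in Lemma 5. Let $F_K\ge\varepsilon>0$, and define

$$I=\int_{\varepsilon/2}^{F_0}\frac{D}{r(t)}\,\frac{dt}t.$$

We measure the progress of iteration $k<K$ by

$$b_k=\frac{F_k-F_{k+1}}{\gamma_kr_k}\quad\text{and}\quad e_k=b_k+\log\frac{F_k}{F_{k+1}}+\log\frac{r_k}{r_{k+1}}.$$

Since $r$ is nondecreasing and at most $D$, we have $\sum_{k<K}b_k\le I$ and $\log(F_0/F_K)\le I$. We also have $1+\log(D/r_K)\le D/r(\varepsilon)\le I/\log2$. Hence

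$$1+\log(D/r_0)+\sum_{k<K}e_k\le4I. \tag{18}$$

The first Wolfe condition and Lemma 3(a) give

$$b_k\ge\frac{\eta_1\alpha_ka_k}{\gamma_kr_k}\gtrsim\alpha_k\min(1,\delta_k/r_k). \tag{19}$$

We divide the indices $k<K$ into long, boundary and interior iterations:

$$\begin{gathered}\mathcal L=\{k\mid\max(1,\alpha_k)\ell_k>\tau_0r_k\},\\ \mathcal B=\{k\notin\mathcal L\mid\ell_k=\delta_k\},\qquad\mathcal I=\{k\notin\mathcal L\mid\ell_k<\delta_k\}.\end{gathered}$$

By Lemma 3(c), $\alpha_k\gtrsim1$ for $k\notin\mathcal L$. For $k\in\mathcal L$,

$$\delta_{k+1}\ge\alpha_k\ell_k\ge\tau_0r_k\min(1,\alpha_k). \tag{20}$$

We first count the iterations outside $\mathcal B$.

**Lemma 6.** *It holds that*

$$|\mathcal I|+\sum_{k\in\mathcal L}\big(1+\log^+(1/\alpha_k)\big)\lesssim I+\log^+(\delta_0/D).$$

*Proof.* Let $\underline\alpha=((1-\omega)/(5\bar\nu))^2$. If $k\in\mathcal I$, then $b_k\gtrsim1$ by Lemma 3(a) and (19). If $k\in\mathcal L$ and $\alpha_k\ge\underline\alpha$, then $b_k\gtrsim1$ by (19) and (20). By (18), these indices contribute at most a constant multiple of $I$.

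For the remaining indices, let $X_k=\log^+(\delta_k/r_k)$. The update gives

$$X_{k+1}\le\log^+(\bar\nu\alpha_k\delta_k/r_k)+e_k. \tag{21}$$

The first term on the right is at most $X_k+\bar\nu\alpha_k\min(1,\delta_k/r_k)$. Hence $X_{k+1}-X_k\lesssim e_k$ for every $k$, by (19).

If $\alpha_k<\underline\alpha$, then Lemma 3(c) gives $\alpha_k\ge\sqrt{\alpha_k}\,e^{-2X_k}$, so that $X_k\ge\frac14\log(1/\alpha_k)$. Moreover, $\bar\nu\alpha_k\le\sqrt{\alpha_k}$. For these indices, (21) therefore gives

$$X_{k+1}\le X_k-\tfrac14\log(1/\alpha_k)+e_k.$$

Summing over all $k<K$ and using $X_K\ge0$, we find that

$$\sum_{\alpha_k<\underline\alpha}\log(1/\alpha_k)\lesssim X_0+\sum_{k<K}e_k.$$

Each term on the left exceeds one, and $X_0\le\log^+(\delta_0/D)+\log(D/r_0)$. The result follows from (18). □

**Lemma 7.** *If the consecutive indices $i,\dots,j$ belong to $\mathcal B$, then*

$$j-i+1\lesssim1+\sum_{m=i}^je_m+\log^+(r_j/\delta_i).$$

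*Proof.* Since $\delta_j\le r_j$, inequalities (7) and (11) give $V(x_j,\delta_j)\ge\frac17\gamma_jr_j^{1-p}$. Lemma 3(b), (11) and (19) give $V(x_i,\delta_i)\lesssim b_i\gamma_ir_i\delta_i^{-p}$. By Lemma 5,

$$\theta^{-(j-i)}\lesssim b_i\,\frac{F_i\,r_i}{F_j\,r_j}\Big(\frac{r_j}{\delta_i}\Big)^p.$$

Now take logarithms and use $\log b_i\le b_i$. □

After an interior step, $\delta_i$ may be arbitrarily small. The next lemma shows that the resulting delay is paid for by reductions in $f$.

**Lemma 8.** *If $k\in\mathcal I$ and the indices $i=k+1,\dots,j$ belong to $\mathcal B$, then*

$$j-i+1\lesssim1+\sum_{m=k}^je_m.$$

*Proof.* Let $z=x_k+s_k$. Note that $\delta_i\ge\alpha_k\ell_k\gtrsim\ell_k$.

Suppose first that $f(z)-f^*\le F_j/2$. For $i\le m\le j$, let $\Lambda_m=\ell_k+\delta_i+\dots+\delta_m$. Each step is no longer than the radius that follows it, so $\|x_m-z\|\le\Lambda_m$. Hence $\mu(x_m,\Lambda_m)\ge F_m/2$, and

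$$\mu(x_m,\delta_m)\ge\frac{F_m\delta_m}{2\Lambda_m}. \tag{22}$$

For $i\le m<j$, the update, (22), Lemma 3(b) and (3) give

$$\log\frac{\Lambda_{m+1}}{\Lambda_m}\le\frac{\bar\nu\alpha_m\delta_m}{\Lambda_m}\lesssim\frac{\alpha_ma_m}{F_m}\lesssim\frac{F_m-F_{m+1}}{F_m}\le e_m.$$

By (11) and (22), $V(x_j,\delta_j)\gtrsim F_j\Lambda_j^{-p}$. Also, $V(x_i,\delta_i)\le F_i\delta_i^{-p}\lesssim F_i\Lambda_i^{-p}$. Lemma 5 now gives $\theta^{-(j-i)}\lesssim(F_i/F_j)(\Lambda_j/\Lambda_i)^p$, which proves the claim in this case.

Suppose instead that $f(z)-f^*>F_j/2$. We show that

$$\frac{r_j}{\ell_k}\le\max\Big(20,\ \frac{160h_k}{\gamma_jr_j}\Big). \tag{23}$$

Write $r=r_j$ and $\gamma=\gamma_j$, and assume that $\ell_k\le r/20$. There is a minimizer $x^*$ with $\|x^*-z\|\le2D$. Let $w=r(x^*-z)/(40D)$. Then $\|w\|\le r/20$, and convexity gives

$$f(z)-f(z+w)\ge\gamma r/80.$$

We bound this reduction from above by using (2) at $x_k$ with $t=F_j$. Since $g_k+B_ks_k=0$, we have $g(z)=Es_k$, where $E=\int_0^1(\nabla^2f(x_k+\xi s_k)-B_k)\,d\xi$. Define a norm $P$ by

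$$P(u)^2=(\ell_k/r)\,u^TB_ku+(\gamma/r)\|u\|^2.$$

By (2), $|u^TEu|\le P(u)^2$ for all $u$. Polarization gives

$$|w^TEs_k|\le2P(w)P(s_k)\le P(w)^2+P(s_k)^2.$$

On the segment from $z$ to $z+w$, condition (2) also gives $w^T\nabla^2f\,w\ge\frac12w^TB_kw-(\gamma/r)\|w\|^2$. Therefore

$$f(z)-f(z+w)\le P(s_k)^2+P(w)^2-\tfrac14w^TB_kw+\frac\gamma{2r}\|w\|^2\le\frac{\ell_kh_k}r+\frac{\gamma r}{160}.$$

Comparing the two bounds proves (23).

Finally, $h_k\le a_k\lesssim b_k\gamma_kr_k$. Thus (23) implies $\log^+(r_j/\delta_i)\lesssim1+\sum_{m=k}^je_m$, and Lemma 7 completes the proof. □

We can now state the upper bound together with all of its assumptions.

**Theorem 1.** *Let $f$ be convex and twice continuously differentiable. Apply Algorithm 3.1, in any norm, with positive semidefinite matrices $B_k$ and with search W, G or U. Assume that every iterate is within distance $D$ of a minimizer and that (2) holds. If $\bar\omega^2<\nu(1-\bar\omega)$, then $F_K\ge\varepsilon>0$ implies*

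$$K\le C\left(\int_{\varepsilon/2}^{F_0}\frac D{r(t)}\,\frac{dt}t+\Big|\log\frac{\delta_0}D\Big|\right), \tag{24}$$

*where $C$ depends only on $\eta_1$, $\omega$, $\nu$, $\bar\nu$ and the kind of search.*

*Proof.* Lemma 6 counts $\mathcal L$ and $\mathcal I$. Partition $\mathcal B$ into maximal sequences $i,\dots,j$ of consecutive indices.

If $i=0$, apply Lemma 7 with $\log^+(r_j/\delta_0)\le\log^+(D/\delta_0)$. If $i-1\in\mathcal L$, apply Lemma 7 with the bound $\log^+(r_j/\delta_i)\lesssim1+\log^+(1/\alpha_{i-1})$, which follows from (20). If $i-1\in\mathcal I$, apply Lemma 8.

Each $e_m$ appears at most once in the resulting bounds. Their sum is controlled by (18) and Lemma 6. □

**Corollary 1.** *Under the assumptions of Theorem 1, let $F_K\ge\varepsilon$ and $J=\log(2F_0/\varepsilon)+|\log(\delta_0/D)|$. In the three cases of Lemma 1, respectively,*

$$\begin{aligned}K&\lesssim J+\Xi D^2/\varepsilon+(MD^{2+q}/\varepsilon)^{1/(1+q)},\\K&\lesssim J+(MD^4/\varepsilon)^{1/3},\\K&\lesssim J+MD\log(2F_0/\varepsilon).\end{aligned}$$

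*For a convex quadratic with its exact Hessian, $K\lesssim J$.*

*Proof.* Insert the functions $r$ of Lemma 1 into (24). For a quadratic, take $r=D$. □

The first bound applies to quasi-Newton matrices when their errors are bounded. We do not prove that the BFGS update has this property.

## 7. Sharpness of the Threshold

In this section and the next, $f$ is a strictly convex quadratic, $B_k$ is its Hessian, and the update is pure. The search is W or G, since U always satisfies (5).

The minimizer along $s_k$ is $\alpha^*=a_k/h_k\ge1$. Conditions (3) become

$$|\alpha/\alpha^*-1|\le\omega\quad\text{and}\quad\alpha/\alpha^*\le2(1-\eta_1).$$

Condition (4) says that $\alpha$ lies between $1$ and $2(1-\eta_1)\alpha^*-1$. It follows that a step is admissible, with all these inequalities strict, in each of the following situations.

A1. For some $t\ge0$, we have $\alpha^*\le1+t$ and $1-\bar\omega+2t<\alpha<1$.

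A2. The value $\alpha^*$ is sufficiently large, and $\alpha/\alpha^*$ is sufficiently close to one.

**Theorem 2.** *Suppose that $\bar\omega^2\ge\nu(1-\bar\omega)$, and fix any norm on $\mathbb R^2$. There is a $c_1>0$ with the following property. For every sufficiently small $\delta_0$, there are a strictly convex quadratic and a run of Algorithm 3.1, with exact Hessians and the pure update, for which $F_0=1$, $D=2$, and $F_k\ge\frac18$ for all $k\le c_1/\delta_0$. In particular, (24) holds for no constant $C$.*

*Proof.* Choose coordinates $(u,v)$ with $\|(0,1)\|=1$, and let $f=\frac12(Lu^2+v^2)$. Put $y=\sqrt L\,u$ and start at $y=v=1$. For large $L$, the initial level set lies within distance two of the origin.

In the variables $(y,v)$, the trial step is the Euclidean projection of $-(y,v)$ onto

$$\{(s_1,s_2)\mid\|(s_1/\sqrt L,s_2)\|\le\delta\}.$$

As $L\to\infty$, this projection converges to the projection onto the strip $|s_2|\le\delta$, locally uniformly in $y$, $v$ and $\delta>0$. We first construct a run of the limiting iteration.

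While $\delta_k<v_k\le1$, the trial step is $(-y_k,-\delta_k)$, and $\alpha^*\le1+t_k$ with $t_k=\delta_k/y_k^2$. Take $\alpha_k=1-\bar\omega+3t_k$. For small $t_k$, this step satisfies A1, and

$$t_{k+1}=t_k\,\frac{\nu(1-\bar\omega+3t_k)}{(\bar\omega-3t_k)^2}\le t_k+C_1t_k^2$$

for a constant $C_1>0$. Since $t_0=\delta_0$, we have $t_k\le2\delta_0$ for $k\le1/(4C_1\delta_0)$. Over these iterations, $\delta_{k+1}/\delta_k\le\bar\omega^2+6\nu\delta_0$, which is bounded away from one for small $\delta_0$. Hence $v_k=1-O(\delta_0)\ge\frac34$.

The run is finite and its steps are strictly admissible. The same step lengths are therefore admissible for all sufficiently large $L$, and they leave $v_k\ge\frac12$. By contrast, (24) with $r=D$ would allow only $O(\log(1/\delta_0))$ such iterations. □

## 8. Strengthening the Lower Bound

Theorem 2 uses a small initial radius. Strictly above the threshold, the method can be exponentially slow with $\delta_0$, $F_0$ and $D$ all fixed. As in the example of Klee and Minty [11] for the simplex method, the slow run will contain two copies of a slow run in one fewer variable.

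Assume that $\bar\omega^2>\nu(1-\bar\omega)$, and use the infinity norm. Choose $\hat\alpha\in(1-\bar\omega,1)$ so that

$$\chi<\xi^2,\qquad\text{where }\chi=\nu\hat\alpha\text{ and }\xi=1-\hat\alpha. \tag{25}$$

Then choose $\zeta\in(0,\frac12]$ with $1-\bar\omega+4\zeta<\hat\alpha$. By A1, every $\alpha\in[\hat\alpha,1)$ is admissible when $\alpha^*\le1+2\zeta$.

For a large constant $R$, let

$$f(u)=\tfrac12\sum_{j=0}^nR^ju_j^2,\qquad E_i=\sum_{j\ge i}R^ju_j^2,\qquad S_i=\sum_{j<i}R^j|u_j|.$$

Subproblem (1) separates by coordinates. Call $u_j$ *free* if $|u_j|\le\delta$ and *clipped* otherwise. An iteration multiplies a free coordinate by $1-\alpha$ and subtracts $\alpha\delta\operatorname{sign}u_j$ from a clipped one. If exactly the coordinates $j<i$ are clipped, then

$$\alpha^*=\frac{E_i+S_i\delta}{E_i+\delta^2\sum_{j<i}R^j}\le1+\frac{S_i\delta}{E_i}. \tag{26}$$

Let $c_0=\min((\chi/\xi)^2,\zeta/(4\nu^2))$. A state $(u,\delta)$ has *level* $i$, where $1\le i\le n$, if

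$$R^ju_j^2=\zeta E_{j+1}\quad(i\le j<n)\qquad\text{and}\qquad c_0\le\frac{E_i}{R^i\delta^2}\le1. \tag{27}$$

The coordinates $j\ge i$ of such a state are free. Given a large constant $\Gamma$, we call the state *separated* if also

$$|u_j|\ge\Gamma\delta\quad(j<i)\qquad\text{and}\qquad S_i\le R^i\delta/\Gamma.$$

**Lemma 9.** *There are constants $C_2\ge1$, $\Gamma\ge6$ and $R\ge\Gamma^2$, independent of $n$, with the following property. From any separated state of level $i$ and radius $\delta$, there is a sequence of at least $2^{n-i}-1$ admissible iterations whose steps have total length at most $3\delta$. It keeps the coordinates $j<i$ clipped, and it ends in a state of level $i$ with radius in $[\delta/C_2,C_2\delta]$.*

*Proof.* We use downward induction on $i$. For $i=n$, the empty sequence suffices. Let $i<n$.

The constants are chosen in the order $C_2$, $\Gamma$, $R$, each sufficiently large. Constants implicit in $O(\cdot)$ and in the two-sided bound $\asymp$ depend only on $\nu$, $\hat\alpha$ and $\zeta$. We compute as though the coordinates $j<i$ remain clipped and keep their signs, so that $S_i$ does not increase. We verify this at the end.

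*Shrinking the radius.* By (27), initially $E_{i+1}\asymp R^i\delta^2$ and $|u_i|\asymp\delta$. Let $m$ be the largest integer with

$$(\xi/\chi)^{2m}E_{i+1}\le R^{i+1}\delta^2,$$

and perform $m$ iterations with $\alpha=\hat\alpha$. Each multiplies the radius by $\chi$ and $E_{i+1}$ by $\xi^2$, and the coordinates $j>i$ remain free. The resulting state has level $i+1$. Its radius is

$$\delta'=\chi^m\delta\asymp R^{-q}\delta,\qquad q=\frac{\log(1/\chi)}{2\log(\xi/\chi)}.$$

By (25), $0<q<1$.

The coordinate $u_i$ becomes clipped after $O(1)$ of these iterations, at a radius $\delta_*\asymp\delta$. It remains clipped because $1-\hat\alpha>\chi$. The later steps have total length at most $\hat\alpha\delta_*/(1-\chi)$, and $\hat\alpha/(1-\chi)<1$. Hence we still have $|u_i|\asymp\delta$ at the end.

We check admissibility by (26), writing $d$ for the current radius. By (25), the ratio $d/E_{i+1}$ decreases at each iteration. Thus

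$$S_id/E_{i+1}\le(1+\zeta)/(c_0\Gamma)\le\zeta$$

throughout. When $u_i$ is first clipped,

$$R^i|u_i|d/E_{i+1}\le R^iu_i^2/E_{i+1}=\zeta,$$

and the left side decreases afterward. Therefore $\alpha^*\le1+2\zeta$ at all $m$ iterations.

*The two recursive runs.* At this point $|u_j|\ge c_2\delta$ for all $j\le i$, with $c_2>0$ depending only on $\nu$, $\hat\alpha$ and $\zeta$, and $S_{i+1}\le2R^i\delta$. As $R\to\infty$, we have $\delta'/\delta\to0$ and $R\delta'/\delta\to\infty$. For large $R$, the state is therefore separated at level $i+1$. The separation inequalities persist if the radius changes by a factor of at most $C_2^2$ and the coordinates $j\le i$ move toward zero by at most $3(1+C_2)\delta'$.

We may consequently apply the induction hypothesis twice in succession. We arrive at a separated state of level $i+1$, with a radius $\delta''\le C_2^2\delta'$ and with $|u_i|\asymp\delta$.

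*Restoring the radius.* Two more iterations return us to level $i$. For the first, take $\alpha=1-z$, where $z\in(0,1)$ solves

$$z^2E_{i+1}=\zeta R^i\big(\nu(1-z)\delta''\big)^2.$$

By (27), $z=O(R^{-1/2})$. By (26), $\alpha^*\le1+1/(c_0\Gamma)\le1+2\zeta$. The step is therefore admissible. After it, the radius is $d=\nu(1-z)\delta''$, and $E_{i+1}=\zeta R^id^2$.

We still have $|u_i|\asymp\delta$, so $A=|u_i|/d$ tends to infinity with $R$. By (26),

$$\alpha^*=\frac{\zeta+A(1+O(1/\Gamma))}{\zeta+1+O(1/R)}.$$

For the second iteration, take $\alpha=(A+\zeta)/(1+\zeta)$. This step is admissible by A2, and we may assume that $\alpha\ge2$. Since $A-\alpha=\zeta(\alpha-1)$, it leaves

$$|u_i|=\zeta(\alpha-1)d\quad\text{and}\quad E_{i+1}=\zeta(\alpha-1)^2R^id^2.$$

Thus $R^iu_i^2=\zeta E_{i+1}$. The equalities in (27) for $j>i$ persist, because those coordinates were multiplied by a common factor. The new radius is $\nu\alpha d\asymp Ad\asymp\delta$, and

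$$\frac{E_i}{R^i(\nu\alpha d)^2}=\frac{\zeta(1+\zeta)(1-1/\alpha)^2}{\nu^2}\in[c_0,1].$$

The final state therefore has level $i$. The constants in $\nu\alpha d\asymp\delta$ do not depend on $C_2$, $\Gamma$ or $R$, and they determine $C_2$.

The shrinking steps have total length at most $\delta$, and the last step has length at most $\delta$. For large $R$, the steps between them also have total length at most $\delta$. Every radius is thus at most $3\nu\delta$. If $\Gamma>3+3\nu$, the coordinates $j<i$ remain clipped and keep their signs, as assumed. The number of iterations is at least $2(2^{n-i-1}-1)+2$. □

**Theorem 3.** *Suppose that $\bar\omega^2>\nu(1-\bar\omega)$. Consider Algorithm 3.1 with the infinity norm, exact Hessians and the pure update. There are constants $R$, $\delta_0$, $F_0$ and $D$ such that, for every $n\ge1$, there is an admissible run on $f(u)=\frac12\sum_{j=0}^nR^ju_j^2$ with these values of $\delta_0$, $F_0$ and $D$ for which*

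$$F_k\ge\tfrac18\qquad\text{for all }k<2^{n-1}.$$

*In terms of the condition number $\kappa=R^n$, this range is $k<\frac12\kappa^{\log2/\log R}$.*

*Proof.* Let $u_0=1$ and $\delta_0=1/\Gamma$. Choose the other coordinates to satisfy (27) with $i=1$ and $E_1=R\delta_0^2$. This state is separated because $R\ge\Gamma^2$. We have $F_0=\frac12(1+R/\Gamma^2)$, and we may take $D=\sqrt{2F_0}$. During the run provided by Lemma 9, $u_0\ge1-3/\Gamma\ge\frac12$. □

Below the threshold, Corollary 1 shows that every run on these problems reaches $F_k<\frac18$ in a number of iterations bounded independently of $n$.

For looser searches, two variables suffice to produce the slow linear rate of steepest descent. The next theorem includes the constants $\eta_1=0.05$ and $\omega=0.9$ used in [8].

**Theorem 4.** *Let $\nu=1$ and $\min(\omega,1-2\eta_1)>\sqrt5/3$. Consider Algorithm 3.1 with search W, the infinity norm, exact Hessians and the pure update. For every sufficiently large $L$, there is an infinite run on $f=\frac12(Lu^2+v^2)$, with $\delta_0=2/L$, for which $F_k\ge(1-8/L)^kF_0$ for all even $k$.*

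*Proof.* For $\rho<1$ close to one, let $\alpha_+>\alpha_-$ be the roots of $\alpha^2-(1+2\rho)\alpha+\rho=0$. Then

$$\alpha_+\alpha_-=\rho\quad\text{and}\quad(1-\alpha_+)(1-\alpha_-)=-\rho.$$

For large $L$, choose $\rho$ so that $1-\rho=(\alpha_++\rho)\delta_0$. Then $1-\rho<8/L$.

Start at $(\delta_0,1)$ and use the steps $\alpha_+$ and $\alpha_-$, in this order. At both iterations, $u$ is free and $v$ is clipped. The two values of $\alpha^*$ are

$$\frac3{2+\delta_0}\quad\text{and}\quad\frac{2(\alpha_+-1)^2+\alpha_+(1-\alpha_+\delta_0)}{2(\alpha_+-1)^2+\alpha_+^2\delta_0}.$$

As $L\to\infty$, we have $\alpha_\pm\to\varphi^{\pm2}=\frac32(1\pm\sqrt5/3)$, and both values of $\alpha^*$ tend to $\frac32$. Hence both steps are Wolfe steps for large $L$.

They produce $x_2=\rho(-\delta_0,1)$ and $\delta_2=\rho\delta_0$. By scaling and symmetry, the pair of steps can be repeated indefinitely. Thus $F_k=\rho^kF_0$ for even $k$. □

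## 9. Conclusion

On convex problems with exactly solved subproblems, the length of a Wolfe step can replace the ratio test. With the pure update, the bound (24) holds for all Wolfe steps if and only if $\omega^2<\nu(1-\omega)$. Strictly above this threshold, in the infinity norm, exact Hessians do not prevent an exponential number of iterations on quadratics.

The common choice $\omega=0.9$ lies above the threshold when $\nu=1$. Theorem 1 gives three ways to keep this tolerance and recover the bound. One may take the unit step whenever it is acceptable, impose Gertz's condition (4) with $\eta_1<(\sqrt5-1)/4$, or use $\nu>8.1$.

The constant in Theorem 1 comes from a compactness argument, and we have not estimated it. Nor have we determined the best exponent of $\kappa$ in Theorem 3, or whether that theorem holds in the Euclidean norm.
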